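\documentclass[a4paper,11pt]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\bE}{\mathbf E}
\newcommand{\bP}{\mathbf P}
\newcommand{\F}{\mathcal F}
\newcommand{\CM}{\mathcal{CM}}
\newcommand{\e}{\mathrm e}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Existence of optimal drift perturbations]{A sharp modulus of
continuity for the existence of optimal drift perturbations on Wiener
space}
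\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We ask when one can maximise
$\E[F(W+\varepsilon\int_0^\cdot\varphi_s\ud s)
-\frac12\int_0^T|\varphi_t|^2\ud t]$ over finite-energy controls
adapted to the Brownian motion $W$. Let $F$ be a bounded path
functional with modulus of continuity $\omega$ in Cameron--Martin
directions. We show that a unique optimal control exists if
$\varepsilon^2\omega(r)\le c\,r\sqrt{2\log(1/r)}$ for some $c<1$ along
a sequence $r\downarrow0$. The controls may be confined to a fixed
subspace, as in the dual to exponential indifference valuation. The
constant cannot be improved: there is a bounded H\"older continuous
$F$ with $\omega(r)\sim r\sqrt{2\log(1/r)}$ which has an optimal
control if and only if $\varepsilon^2<1$. A slightly rougher $F$ has
none for any $\varepsilon\neq0$. We also prove that the F\"ollmer
equation of every probability density of bounded variation on Wiener
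space has a strong solution. For unconstrained controls, this gives an
optimiser whenever $F\in\mathbb D^{1,2}$ and
$\E[\exp(2\varepsilon^2F)]<\infty$.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

This article concerns the existence of optimal controls in the problem
\begin{equation}
p=\sup_\varphi G(\varphi),\qquad
G(\varphi):=\E\left[F\left(W+\varepsilon\int_0^\cdot\varphi_s\ud s\right)
-\frac12\int_0^T|\varphi_t|^2\ud t\right].
\label{eq:problem}
\end{equation}
Here $W$ is a Brownian motion, $F$ is a functional of the whole path,
and $\varphi$ is adapted to $W$. Monoyios \cite{mon13}, following
Davis \cite{davis06}, reaches \eqref{eq:problem} from the dual to
exponential indifference valuation. There $F$ is the payoff of a
claim, $\alpha=\varepsilon^2$ is the risk aversion, and $\varphi$ is
confined to the directions which the traded assets do not span. He
derives a first order condition for the optimal control
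\cite[Proposition 3.3]{mon13} and uses it to expand $p$ about
$\varepsilon=0$. The existence of that control is presupposed. We ask
how regular the payoff must be for it to exist, and whether the answer
depends on the risk aversion.

For bounded $F$ an optimal \emph{measure} always exists. Under it, the
path solves an equation $\ud X_t=u_t(X)\ud t+\ud B_t$, where $u$ is
the drift of F\"ollmer \cite{follmer86}. In \eqref{eq:problem},
however, the Brownian motion is fixed and the path is moved, so one
needs a \emph{strong} solution of this equation. Bounded Markovian
drifts always give strong solutions (Veretennikov \cite{ver81}), but
path-dependent ones need not (Tsirelson \cite{tsi75}). Strong
solutions can fail to exist even for bounded densities; see Dubins
\emph{et al} \cite{dfst96} and Feldman and Smorodinsky \cite{fs97}.

The value of the unconstrained problem is given by the formula of
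Bou\'e and Dupuis \cite{bd98}. Lehec \cite[Section 2.3]{lehec13}
raises the question of strong solvability, and settles it for
cylindrical densities which are bounded away from zero and Lipschitz,
with Lipschitz gradient. Bierkens and Kappen \cite[Remark 3.7]{bk14}
meet the same obstacle and work with weak solutions. \"Ust\"unel
\cite{ust14} shows that attainment is equivalent to the invertibility
of an adapted shift, and proves it under a semi-concavity assumption
on the payoff. The invertibility criteria of \"Ust\"unel and Zakai
\cite{uz07} ask for a derivative of the drift, with continuity or
exponential integrability properties. Since the drift is computed from
a first derivative of $F$, these are conditions of second order. We
know of no earlier result which covers all Lipschitz payoffs, or which
locates the regularity at which existence breaks down.

Our first result removes the second order conditions. If a probability
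density on Wiener space has bounded variation, then its F\"ollmer
equation has a pathwise unique strong solution (Theorem
\ref{thm:bv}). In particular, under the standing assumption of
\cite{mon13} and the moment condition $\E[\e^{2\alpha F}]<\infty$, the
unconstrained problem has a unique finite-energy optimiser (Corollary
\ref{cor:sobolev}).

The main result locates the breakdown, including the constant. Let
$\omega_F$ be the modulus of continuity of $F$ along the
Cameron--Martin space, and put
\begin{equation}
\kappa(F):=\liminf_{r\downarrow0}\frac{\omega_F(r)}{r\sqrt{2\log(1/r)}}.
\label{eq:kappa}
\end{equation}
For bounded $F$, and controls with values in any fixed non-zero
subspace, there is a unique optimal control whenever
$\alpha\kappa(F)<1$ (Theorem \ref{thm:exist}). Conversely, we
construct a bounded $F$ with $\kappa(F)=1$, H\"older continuous of
every order less than one in the supremum norm, which has no optimal
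control for any $\alpha\ge1$ (Theorem \ref{thm:nonexist}). So a claim
can have a critical risk aversion at which the optimal control ceases
to exist. If the modulus is enlarged by any factor tending to
infinity, existence can fail for every $\alpha>0$. The condition
$\alpha\kappa(F)<1$ is sharp in this sense; we do not claim that it is
necessary for an individual payoff.

Several tools come from elsewhere. Comparing two solutions along the
segment which joins them is familiar from equations with singular
Markovian drift (see Fedrizzi and Flandoli \cite{ff11}), and a related
interpolation appears in \cite{uz07}. We estimate the logarithm of the
distance between solutions, as Crippa and De Lellis \cite{cdl08} do
for ordinary differential equations. The martingale property of the
gradient of the value function is classical (compare \cite[Lemma
11]{lehec13}). The counterexample uses Tsirelson's time intervals
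accumulating at zero, and controls a two-point motion by a negative
moment, as in Baxendale and Stroock \cite{bs88}.

Section \ref{sec:feedback} reduces \eqref{eq:problem} to a feedback
equation. Section \ref{sec:bv} treats densities of bounded variation.
Sections \ref{sec:exist} and \ref{sec:nonexist} prove the two halves
of the main result, and Section \ref{sec:appl} gives applications.

\section{The control problem and its feedback equation}
\label{sec:feedback}

In this section we fix notation and record the standard link between
optimal controls and strong solutions.

Let $\Omega=C_0([0,T];\R^m)$, with Wiener measure $\PP$, coordinate
process $W$ and augmented filtration $(\F_t)$. We write $|\cdot|$ for
Euclidean and Hilbert--Schmidt norms, $\mathcal E$ for the stochastic
exponential, and $I(\cdot|\cdot)$ for relative entropy. The
Cameron--Martin space $\CM$ has norm
$\|h\|_{\CM}=(\int_0^T|\dot h_t|^2\ud t)^{1/2}$. For a Borel map
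$F:\Omega\to\R$, set
\[
\omega_F(r):=\sup\{|F(w+h)-F(w)|:\ w\in\Omega,\ h\in\CM,\
\|h\|_{\CM}\le r\}.
\]
Fix a non-zero orthogonal projection $\Pi$ of $\R^m$. The controls in
\eqref{eq:problem} are the $(\F_t)$-progressive processes with
$\Pi\varphi=\varphi$ and $\E\int_0^T|\varphi_t|^2\ud t<\infty$. (This
finite-energy condition replaces the martingale condition used in
\cite{mon13}.) The case $\varepsilon=0$ is trivial, so we assume
$\alpha:=\varepsilon^2>0$.

\subsection{The F\"ollmer equation}

A \emph{drifted Brownian motion} is a process
$X=B+\int_0^\cdot v_s\ud s$, where $B$ is a Brownian motion on some
filtered space satisfying the usual conditions, and $v$ is progressive
with $\int_0^T|v_t|^2\ud t<\infty$ almost surely. Probability and
expectation on that space are written $\bP$ and $\bE$.

The law of $X$ is absolutely continuous with respect to $\PP$
\cite[Chapter 7]{ls01}. Hence functionals defined $\PP$-almost surely
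can be evaluated at $X$, and approximation by simple integrands shows
that $(\int\psi\cdot\ud W)(X)=\int\psi(X)\cdot\ud X$. By martingale
representation and the product rule,
\begin{equation}
\mathcal E(-v\cdot B)\,N(X)\ \text{ is a supermartingale}
\label{eq:super}
\end{equation}
for every non-negative $\PP$-martingale $N$, because it is a
non-negative local martingale.

Let $\Q$ be a probability measure with density $f$ with respect to
$\PP$. Write $f_t=\E[f|\F_t]=1+\int_0^t\psi_s\cdot\ud W_s$, and define
the F\"ollmer drift $u_t:=\mathbf 1_{\{f_t>0\}}\psi_t/f_t$. Under $\Q$
we have $\inf_tf_t>0$, the process $W$ is a drifted Brownian motion
with drift $u$, and $I(\Q|\PP)=\frac12\E^\Q\int_0^T|u_t|^2\ud t$
\cite[Theorem 2]{lehec13}. For any drifted Brownian motion $X$ with
law $\Q$, It\^o's formula gives
\begin{equation}
\log f_t(X)=\int_0^tu_s(X)\cdot\ud X_s-\frac12\int_0^t|u_s(X)|^2\ud s.
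\label{eq:logf}
\end{equation}
A \emph{solution} of the F\"ollmer equation is a drifted Brownian
motion which has law $\Q$ and satisfies
\begin{equation}
X_t=B_t+\int_0^tu_s(X)\ud s,\qquad 0\le t\le T.
\label{eq:sde}
\end{equation}
If $f>0$ almost surely, the condition on the law is automatic. Indeed,
\eqref{eq:logf} then holds for every drifted Brownian motion. With
\eqref{eq:sde}, and \eqref{eq:super} for
$N_t=\E[f\mathbf 1_A|\F_t]$, it gives $\bP(X\in A)\le\Q(A)$ for all
Borel sets $A$.

A solution is \emph{strong} if it is adapted to the augmented
filtration of $B$. \emph{Pathwise uniqueness} means that two solutions
on one filtered space with the same $B$ coincide. Since $W$ is a
solution under $\Q$, the Yamada--Watanabe argument \cite[Section
5.3.D]{ks91} shows that pathwise uniqueness implies that a strong
solution exists, and that every solution is strong.

\subsection{Verification}

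We consider two cases.
\begin{itemize}
\item[(B)] $F$ is bounded.
\item[(U)] $\Pi=\Id$ and $\E[(1+F^+)\e^{\alpha F}]<\infty$.
\end{itemize}
In case (B) the backward equation
\begin{equation}
Y_t=\alpha F+\frac12\int_t^T|\Pi Z_s|^2\ud s-\int_t^TZ_s\cdot\ud W_s
\label{eq:bsde}
\end{equation}
has a unique solution with $Y$ bounded, and $Z\cdot W$ is a BMO
martingale \cite{kob00,ms05}. By \cite{kaz94},
$f:=\mathcal E(\Pi Z\cdot W)_T$ is a probability density. Its
F\"ollmer drift is $u=\Pi Z$. In case (U) we put
\begin{equation}
Y_t=\log\E[\e^{\alpha F}|\F_t],\qquad f=\e^{\alpha F-Y_0}.
\label{eq:colehopf}
\end{equation}
By It\^o's formula, \eqref{eq:colehopf} also holds in case (B) if $F$
depends only on $\Pi W$. In both cases, \eqref{eq:sde} for this
density is called the \emph{feedback equation}.

\begin{lemma}
\label{lem:verify}
In cases {\rm(B)} and {\rm(U)}, every control satisfies
$\alpha G(\varphi)\le Y_0$, with equality if and only if
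$X=W+\varepsilon\int_0^\cdot\varphi_s\ud s$ solves the feedback
equation driven by $W$. Moreover:
\begin{itemize}
\item[(i)] if pathwise uniqueness holds, there is a unique optimal
control;
\item[(ii)] if $F$ is bounded and depends only on $\Pi W$, an optimal
control exists only if the feedback equation has a strong solution.
\end{itemize}
\end{lemma}

\begin{proof}
Put $v=\varepsilon\varphi$. In case (B), \eqref{eq:bsde} and $\Pi v=v$
show that
\[
Y_t(X)-\frac12\int_0^t|v_s|^2\ud s+\frac12\int_0^t|v_s-u_s(X)|^2\ud s
\]
is a local martingale. As $Y$ is bounded, localisation and monotone
convergence give
\begin{equation}
\alpha G(\varphi)=Y_0-\frac12\E\int_0^T|v_t-u_t(X)|^2\ud t.
\label{eq:gap}
\end{equation}
The same localisation shows that the drift of any solution has finite
energy.

In case (U), $I(\Q|\PP)<\infty$, so again solutions have finite
energy. The law $\nu$ of $X$ satisfies
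$I(\nu|\PP)\le\frac12\E\int_0^T|v_t|^2\ud t$ \cite[Proposition
1]{lehec13}. Thus $F^+\in L^1(\nu)$ by Young's inequality, and
\[
\alpha G(\varphi)=Y_0-I(\nu|\Q)
-\left(\frac12\E\int_0^T|v_t|^2\ud t-I(\nu|\PP)\right)\le Y_0.
\]
Equality forces $\nu=\Q$. When $\nu=\Q$, taking expectations in
\eqref{eq:logf} gives \eqref{eq:gap}. This proves the first assertion,
and (i) follows.

The Bou\'e--Dupuis formula \cite{bd98} states that
$\alpha p=\log\E[\e^{\alpha F}]$ for bounded Borel $F$ and
unconstrained controls. Applied in the range of $\Pi$, it gives
$\alpha p=Y_0$ under the hypotheses of (ii), which proves (ii).
\end{proof}

Both uniqueness proofs below use the following notation. Given
solutions $X^0,X^1$ with the same $B$ and with drifts $v^0,v^1$, put,
for $\theta\in[0,1]$,
\begin{equation}
v^\theta=(1-\theta)v^0+\theta v^1,\quad
X^\theta=B+\int_0^\cdot v^\theta_s\ud s,\quad
R_t=\left(\int_0^t|v^1_s-v^0_s|^2\ud s\right)^{1/2}.
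\label{eq:segment}
\end{equation}
Pathwise uniqueness is the statement that $R_T=0$ almost surely.

\section{Densities of bounded variation}
\label{sec:bv}

Here we show that one derivative of the density suffices, even if that
derivative is only a measure. Let $D$ be the Malliavin derivative,
with values in $H=L^2([0,T];\R^m)$ \cite{nualart06}. A \emph{smooth
cylindrical} functional is a $C_b^\infty$ function of finitely many
values of $W$. We say that $f\in L^1(\PP)$ has \emph{bounded
variation} if it is the $L^1$ limit of smooth cylindrical $f^n$ with
$\sup_n\E\|Df^n\|_H<\infty$; see \cite{fh01,ammp10} for equivalent
definitions. One may equally take $f^n\in\mathbb D^{1,1}$. A set has
\emph{finite perimeter} if its indicator has bounded variation.

\begin{theorem}
\label{thm:bv}
If a probability density $f$ has bounded variation, then its F\"ollmer
equation has the pathwise uniqueness property, and hence a strong
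solution. In particular, in case {\rm(U)} there is a unique optimal
control whenever $\e^{\alpha F}$ has bounded variation.
\end{theorem}

\begin{proof}
We use the notation \eqref{eq:segment}. The logarithm of
$\mathcal E^\theta_t:=\mathcal E(-v^\theta\cdot B)_t$ is a quadratic
polynomial in $\theta$, with coefficients continuous in $t$. So
$\mathcal E_*:=\inf_{\theta,t}\mathcal E^\theta_t>0$ almost surely.

Let $g$ be smooth cylindrical. Let $w\oplus_tW$ be the path which
follows $w$ up to time $t$ and has the increments of $W$ afterwards.
Then
\[
g_t(w):=\E[g(w\oplus_tW)],\qquad N_t(w):=\E\|Dg(w\oplus_tW)\|_H
\]
are bounded continuous versions of the martingales closed by $g$ and
$\|Dg\|_H$. The paths $X^1\oplus_tW$ and $X^0\oplus_tW$ differ by an
element of $\CM$ of norm $R_t$. Integrating along the segment between
them gives
\[
\mathcal E_*\,|g_t(X^1)-g_t(X^0)|\le R_tS_t,\qquad
S_t:=\int_0^1\mathcal E^\theta_tN_t(X^\theta)\ud\theta.
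\]
By \eqref{eq:super} and Tonelli's theorem, $S$ is a continuous
non-negative supermartingale, with $S_0=\E\|Dg\|_H$. The maximal
inequality gives, for $\lambda>0$,
\begin{equation}
\bP\big(\mathcal E_*|g_t(X^1)-g_t(X^0)|>\lambda R_t
\text{ for some }t\big)\le\lambda^{-1}\E\|Dg\|_H.
\label{eq:weak}
\end{equation}

Take $g=f^n$. Along a subsequence, $\sup_t|f^n_t-f_t|\to0$ almost
surely under $\PP$, and hence also when evaluated at $X^0$ and $X^1$.
By Fatou's lemma, \eqref{eq:weak} holds with $f_t$ on the left and
$\lambda^{-1}\sup_n\E\|Df^n\|_H$ on the right. Letting
$\lambda\to\infty$, we see that $|f_t(X^1)-f_t(X^0)|$ is at most a
finite random multiple of $R_t$, uniformly in $t$. The same is true of
the difference of the logarithms, because $\inf_tf_t(X^i)>0$.

On the other hand, \eqref{eq:logf} gives
\[
\log f_t(X^1)-\log f_t(X^0)
=M_t+\frac12\int_0^t(v^1_s-v^0_s)\cdot(v^1_s+v^0_s)\ud s,
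\]
where $M:=(v^1-v^0)\cdot B$. The last integral is also at most a
finite random multiple of $R_t$ in modulus, by the Cauchy--Schwarz
inequality. So $|M_t|\le KR_t$ for all $t$, for a finite random
variable $K$. But $[M]=R^2$, so $M_t=\beta(R_t^2)$ for a Brownian
motion $\beta$ on an extension of the space. On $\{R_T>0\}$ we
therefore have $|\beta(s)|\le K\sqrt s$ for all small $s$. By the law
of the iterated logarithm, $\bP(R_T>0)=0$.

The last assertion follows from Lemma \ref{lem:verify}.
\end{proof}

\begin{corollary}
\label{cor:sobolev}
Let $\Pi=\Id$ and $\E[\e^{2\alpha F}]<\infty$. There is a unique
optimal control if $F\in\mathbb D^{1,2}$. This applies when $F$
satisfies parts {\rm(i)} and {\rm(ii)} of \cite[Assumption
2.1]{mon13}, that is, when $F\in L^2(\PP)$ and
\[
|F(w+h)-F(w)|\le k(w)g(\|h\|_\infty),\qquad w,h\in\Omega,
\]
with $k\in L^2(\PP)$ and $\limsup_{r\downarrow0}g(r)/r<\infty$.
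\end{corollary}

\begin{proof}
If $F\in\mathbb D^{1,2}$, then $\e^{\alpha(F\wedge n)}$ belongs to
$\mathbb D^{1,2}$, converges to $\e^{\alpha F}$ in $L^1$, and satisfies
$\E\|D\e^{\alpha(F\wedge n)}\|_H\le\alpha\E[\e^{\alpha F}\|DF\|_H]<\infty$.
So Theorem \ref{thm:bv} applies.

Under the displayed condition, for $h\in\CM$ and small $s>0$, the
quotients $(F(W+sh)-F(W))/s$ are bounded in modulus by
$Ck\|h\|_{\CM}$. By the Cameron--Martin formula, any weak $L^2$ limit
point is the distributional derivative $\partial_hF$. This is linear
in $h$ and obeys the same bound. For an orthonormal basis $(h_i)$,
testing rational linear combinations gives
$\sum_i(\partial_{h_i}F)^2\le C^2k^2$. The chaos expansion then shows
that $F\in\mathbb D^{1,2}$.
\end{proof}

\section{Existence below the critical modulus}
\label{sec:exist}

We now allow payoffs with no derivative at all, and any projection
$\Pi$. Recall the definition \eqref{eq:kappa} of $\kappa(F)$.

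\begin{theorem}
\label{thm:exist}
Let $F$ be bounded and Borel, with $\alpha\kappa(F)<1$. Then the
feedback equation has the pathwise uniqueness property, and
\eqref{eq:problem} has a unique optimal control.
\end{theorem}

Replacing $F$ by $\alpha F$, we take $\alpha=1$ throughout this
section.

\begin{remark}[Heuristics]
For a smooth $L$-Lipschitz payoff, the gradient of the value function
along the optimal path is a martingale bounded by $L$. Its integrand
dominates the derivative $\nabla u$ of the feedback, so
$\int_0^T|\nabla u_t|^2\ud t$ has mean at most $L^2$. For two nearby
solutions, $\log R^2$ grows at rate at most $|\nabla u|^2$. Their
distance is thus typically amplified by at most $\e^{L^2/2}$. A payoff
which looks $L$-Lipschitz at scale $r$ should therefore be unable to
amplify $r$ to order one unless $L^2\ge2\log(1/r)$.
\end{remark}

We need a stability estimate and an approximation lemma. Put
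$\phi(s):=\e^s-1-s$.

\begin{lemma}
\label{lem:stable}
Let $F,\widehat F$ be bounded, with feedbacks $u,\widehat u$. If $X$
solves the feedback equation of $F$, with law $\Q$, then
\[
\bE\int_0^T|\widehat u_t(X)-u_t(X)|^2\ud t
\le2\,\E^\Q[\phi(\widehat F-F)].
\]
\end{lemma}

\begin{proof}
Put $\Delta=(\widehat Y-Y)(X)$ and $\delta=(\widehat Z-Z)(X)$. By
\eqref{eq:bsde} and \eqref{eq:sde},
$\ud\Delta_t=-\frac12|\Pi\delta_t|^2\ud t+\delta_t\cdot\ud B_t$. The
bounded non-negative process $\phi(\Delta)$ therefore has drift
\[
\tfrac12\e^\Delta|\delta|^2-\tfrac12(\e^\Delta-1)|\Pi\delta|^2
\ge\tfrac12|\Pi\delta|^2.
\]
Localise and take expectations.
\end{proof}

For an integer $n$, put $s_j=jT/n$ and define $y(t,w)\in\R^{mn}$ by
\[
y_j(t,w):=\sqrt{n/T}\,(w_{t\wedge s_j}-w_{t\wedge s_{j-1}}),
\qquad 1\le j\le n.
\]
For $h\in\CM$ we have $|y(t,h)|^2\le\int_0^t|\dot h_s|^2\ud s$.

\begin{lemma}
\label{lem:approx}
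Let $F$ be bounded and Borel, with $\omega_F(0+)=0$ and
$\omega_F(r)\le Lr$ for some $L,r>0$. Then there are $n$ and
$g\in C^\infty_b(\R^{mn})$, with $|\nabla g|\le L$, such that
$\widehat F:=g(y(T,W))$ satisfies
$\E^\Q[\phi(\widehat F-F)]\le L^2r^2$.
\end{lemma}

\begin{proof}
Put $F^L(w):=\inf_{h\in\CM}\{F(w+h)+L\|h\|_{\CM}\}$. The infimum may
be taken over a countable dense set, so $F^L$ is Borel. It is bounded,
and $L$-Lipschitz along $\CM$. Subdividing a shift gives
$\omega_F(s)\le\lceil s/r\rceil\omega_F(r)\le Lr+Ls$. Hence
$-Lr\le F^L-F\le0$, and $\phi(F^L-F)\le L^2r^2/2$.

The path $W$ is the sum of its piecewise linear interpolation and
independent bridges, and interpolation is an isometry from $\R^{mn}$
into $\CM$. So $\E[F^L|y(T,W)]$ is an $L$-Lipschitz function of
$y(T,W)$. As $n\to\infty$ through powers of two, it converges to $F^L$
boundedly and almost surely, under $\PP$ and so under $\Q$. Take $n$
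large and mollify.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exist}]
Take two solutions as in \eqref{eq:segment}, and put $q:=\bP(R_T>0)$.
Fix $c\in(\kappa(F),1)$. We let $r\downarrow0$ along a sequence on
which
\[
\omega_F(r)\le Lr,\qquad L:=c\sqrt{2\log(1/r)}.
\]
For each such $r$, take $n,g,\widehat F$ from Lemma \ref{lem:approx}.

\emph{Step 1: the smooth problem.} Define a continuous function $U$ on
$[0,T]\times\R^{mn}$ by $U(T,\cdot)=g$ and
\begin{equation}
\partial_tU+\frac n{2T}\left(\Delta_jU+|\Pi\nabla_jU|^2\right)=0,
\qquad s_{j-1}<t<s_j,
\label{eq:hjb}
\end{equation}
where $\nabla_j,\Delta_j$ act on $y_j$. Comparison and translation
invariance give the bound $|\nabla U|\le L$ for the full gradient. So
the quadratic term may be cut off smoothly, and Duhamel's formula
gives a classical solution whose $y$-derivatives of all orders are
bounded. By It\^o's formula, $U(t,y(t,W))$ solves \eqref{eq:bsde} for
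$\widehat F$. Evaluating derivatives at $(t,y(t,w))$, for
$s_{j-1}<t<s_j$, we thus have
$\widehat u_t(w)=\sqrt{n/T}\,\Pi\nabla_jU$. Put also
\[
M_t(w):=\nabla U\in\R^{mn},\qquad
\Gamma_t(w):=\sqrt{n/T}\,\nabla_j\nabla U\in\R^{mn\times m}.
\]
Differentiating \eqref{eq:hjb} in $y$ and applying It\^o's formula, we
obtain
\begin{equation}
\ud M_t(X^\theta)=\Gamma_t(X^\theta)
\big(\ud B_t+(v^\theta_t-\widehat u_t(X^\theta))\ud t\big),
\qquad |M|\le L.
\label{eq:dM}
\end{equation}

Define
\[
\bar\Gamma_t:=\left(\int_0^1|\Gamma_t(X^\theta)|^2\ud\theta\right)^{1/2},
\qquad e_t:=\sum_{i=0,1}|v^i_t-\widehat u_t(X^i)|.
\]
The $y$-derivative of $\widehat u$ is $\Pi\Gamma^\top$, so
$|\widehat u_t(X^\theta)-\widehat u_t(X^{\theta'})|\le R_t\bar\Gamma_t$
for all $\theta,\theta'\in[0,1]$. It follows that
\begin{equation}
|v^1_t-v^0_t|\le e_t+R_t\bar\Gamma_t,\qquad
|v^\theta_t-\widehat u_t(X^\theta)|\le e_t+R_t\bar\Gamma_t.
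\label{eq:mismatch}
\end{equation}

\emph{Step 2: the bound on $\bar\Gamma$.} For small $r$ we have
$L^2r<L^{-2}$. Let $\sigma\le\tau$ be the first times at which $R$
reaches $L^2r$ and $L^{-2}$, each capped at $T$. Write
$\|\xi\|_*^2:=\bE\int_\sigma^\tau|\xi_t|^2\ud t$, and put
$A:=\|\bar\Gamma\|_*<\infty$. Lemmas \ref{lem:stable} and
\ref{lem:approx} give $\|e\|_*\le3Lr$.

Apply It\^o's formula to $|M(X^\theta)|^2$ on $[\sigma,\tau]$. The
increment of this process is at most
$L^2\mathbf 1_{\{\sigma<\tau\}}$, and $\bP(\sigma<\tau)\le q$. So
\eqref{eq:dM} and \eqref{eq:mismatch} give
\[
\|\Gamma(X^\theta)\|_*^2\le L^2q+2L\,\bE\int_\sigma^\tau
|\Gamma_t(X^\theta)|\,(e_t+L^{-2}\bar\Gamma_t)\ud t.
\]
Integrate over $\theta$, use the Cauchy--Schwarz inequality, and
divide by $L^2$:
\[
(A/L)^2\le q+6Lr\,(A/L)+2L^{-1}(A/L)^2.
\]
Since $L\to\infty$ and $Lr\to0$, we conclude that
\begin{equation}
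\limsup A^2/L^2\le q.
\label{eq:Abound}
\end{equation}

\emph{Step 3: growth of the distance.} On $\{\sigma<\tau\}$ we have
$R_\sigma=L^2r$, and
$\ud\log R_t^2=R_t^{-2}|v^1_t-v^0_t|^2\ud t$ after $\sigma$. Hence, by
\eqref{eq:mismatch},
\[
2\log\Big(\frac1{L^4r}\Big)\,\bP(R_T\ge L^{-2})
\le\Big\|\frac{v^1-v^0}R\Big\|_*^2
\le\Big(A+\frac{\|e\|_*}{L^2r}\Big)^2\le\Big(A+\frac3L\Big)^2.
\]
Now $2\log(1/(L^4r))\sim L^2/c^2$ and $\bP(R_T\ge L^{-2})\to q$.
Dividing by $L^2$ and using \eqref{eq:Abound}, we get $q/c^2\le q$. As
$c<1$, this forces $q=0$. Lemma \ref{lem:verify} completes the proof.
\end{proof}

\section{Non-existence at the critical modulus}
\label{sec:nonexist}

In this section we show that neither the constant nor the strict
inequality in Theorem \ref{thm:exist} can be relaxed.

\begin{theorem}
\label{thm:nonexist}
Let $\Pi$ be any non-zero orthogonal projection.
\begin{itemize}
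\item[(a)] There is a bounded $F$ with
$\omega_F(r)\sim r\sqrt{2\log(1/r)}$ as $r\downarrow0$, for which
\eqref{eq:problem} has an optimal control if and only if
$\varepsilon^2<1$.
\item[(b)] Let $\vartheta(r)\to\infty$ as $r\downarrow0$. There is a
bounded $F$ with $\omega_F(r)\le\vartheta(r)\,r\sqrt{2\log(1/r)}$ for
small $r$, for which \eqref{eq:problem} has no optimal control for any
$\varepsilon\ne0$.
\end{itemize}
In both cases $F$ has modulus of continuity $O(r\log^3(1/r))$ in the
supremum norm, so is H\"older continuous of every order less than one.
\end{theorem}

\begin{remark}[Heuristics]
To make the estimates of Section \ref{sec:exist} tight, the gradient
of the feedback should point along the difference of two nearby
solutions. We arrange this with variables $z_k$ which average the past
of the path and have gradient of length one. They are kept small by
folding, which preserves that length. The payoff is roughly
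$\sum_kc_kx_kz_{k+1}$, where $x_k$ is the Brownian increment which
follows the observation of $z_{k+1}$. The optimal drift shifts $x_k$
by about $\alpha c_kz_{k+1}$. The rescaled $z_k$ then follow random
tent maps, which expand when $\alpha\ge1$. The gradient of this payoff
has the right size on typical paths only, and cut-offs are needed to
obtain a bound on all paths.
\end{remark}

\subsection{The payoff}

Rotate coordinates so that the first basis vector lies in the range of
$\Pi$. The payoff will depend only on $W^1$. Put
\[
t_k:=T/k,\qquad\delta_k:=t_k-t_{k+1},\qquad
x_k:=\delta_k^{-1/2}(W^1_{t_k}-W^1_{t_{k+1}}),\qquad k\ge1.
\]
The $x_k$ are independent standard normal variables under $\PP$. Note
that a larger index means an earlier time.

Let $\Lambda_\ell:=\lceil\log(\ell+2)\rceil\ge2$. Split the positive
integers into consecutive blocks
$J_\ell=\{n_{\ell-1}+1,\dots,n_\ell\}$ of lengths
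$N_\ell:=\Lambda_\ell^7$, for $\ell\ge1$, with $n_0=0$. Put $a_1:=1$
and, for $k\in J_\ell$,
\[
\eta_k:=1/\Lambda_\ell,\qquad\gamma_k:=\sqrt{1-\eta_k^2},\qquad
c_k:=\eta_k/\gamma_k^3,\qquad a_{k+1}:=\gamma_ka_k.
\]
Let $\bar x_k$ be $x_k$ truncated to $[-\Lambda_\ell,\Lambda_\ell]$.
Then $c_k\le1$ and $|c_k\bar x_k|\le c_k\Lambda_\ell\le2$. Put
$A_\ell:=a_{n_{\ell-1}+1}$ and $V_\ell:=\sum_{k\le n_\ell}c_k^2$. From
the definitions,
\begin{equation}
A_{\ell+1}/A_\ell\le\e^{-\Lambda_\ell^5/2},\qquad
V_\ell\sim2\log(1/A_\ell)\sim\ell\Lambda_\ell^5.
\label{eq:scales}
\end{equation}
We write $C$ for constants which do not depend on the indices. The
first estimate in \eqref{eq:scales} implies
\begin{equation}
\sum_{i>\ell}\Lambda_i^8A_i\le CA_\ell,\qquad 2a_k/\eta_k\le4.
\label{eq:tail}
\end{equation}
A sequence indexed by $\ell$ is called \emph{negligible} if it is
$O(\ell^{-M})$ for every $M$. Since $\ell\le k\le\ell\Lambda_\ell^7$
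for $k\in J_\ell$, it makes no difference whether this is measured in
$\ell$ or in $k$. The sequences $a_k$, $A_{\ell+1}/A_\ell$ and
$\E|x_k-\bar x_k|^2$ are negligible.

Let $\Theta_a(s):=\dist(s,2a\mathbb Z)$, and define $z_k\in[0,a_k]$ by
\begin{equation}
z_k=\Theta_{a_k}(\xi_k),\qquad\xi_k:=\gamma_kz_{k+1}+\eta_kx_k.
\label{eq:recursion}
\end{equation}
Changing $z_{n+1}$ within $[0,a_{n+1}]$ changes each $z_k$ with
$k\le n$ by at most $a_{n+1}$. So \eqref{eq:recursion} has a unique
solution, the uniform limit of those started from $z_{n+1}=0$. Each
$z_k$ is continuous on $\Omega$ and depends only on $(x_j)_{j\ge k}$.
Since $\gamma_k^2+\eta_k^2=1$, the map $(z_{k+1},x_k)\mapsto\xi_k$ is
$1$-Lipschitz. By induction, $\xi_k$ and $z_k$ are $1$-Lipschitz in
$(x_k,\dots,x_n,z_{n+1})$ for every $n\ge k$, and in $(x_j)_{j\ge k}$
for the Euclidean distance between sequences.

We say that $\xi_k$ is \emph{at a fold} if $\xi_k\in a_k\mathbb Z$.
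Let $s_k:=\Theta'_{a_k}(\xi_k)\in\{-1,1\}$, with $s_k:=1$ at a fold.
For $j\le k$ put $g_{jk}=g_{kj}:=\prod_{i=j+1}^ks_i\gamma_i$, and
define
\[
P_\ell:=\sum_{k\in J_\ell}c_k\bar x_kz_{k+1},\qquad
q_\ell:=\sum_{j,k\in J_\ell}c_jc_k\bar x_j\bar x_kg_{jk}.
\]
Then $|P_\ell|\le2N_\ell A_\ell$ and $|q_\ell|\le4N_\ell^2$. Write
$[s]_0^1:=\max(0,\min(1,s))$. The cut-offs are $\chi_1=\chi_2:=1$ and,
for $\ell\ge3$,
\begin{equation}
\chi_\ell:=\Big[V_{\ell-2}+\ell+1-\sum_{i\le\ell-2}q_i\Big]_0^1\,
\Big[\frac1{\ell^2A_\ell}\min_{k\le n_{\ell-2}}
\dist(\xi_k,a_k\mathbb Z)\Big]_0^1.
\label{eq:cutoff}
\end{equation}
Finally, given a non-decreasing sequence with
$1\le\lambda_\ell\le\Lambda_\ell$, set
\begin{equation}
F:=\sum_{\ell\ge1}\lambda_\ell\chi_\ell P_\ell.
\label{eq:payoff}
\end{equation}
By \eqref{eq:tail}, $F$ is bounded, and the partial sums
$F_L:=\sum_{\ell\le L}\lambda_\ell\chi_\ell P_\ell$ satisfy
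\begin{equation}
\|F-F_L\|_\infty\le CA_L.
\label{eq:remainder}
\end{equation}

\subsection{The modulus of continuity}

For small $r$, define $L=L(r)$ by $A_L\le r<A_{L-1}$.

\begin{proposition}
\label{prop:modulus}
As $r\downarrow0$,
\[
\omega_F(r)\le(1+o(1))\,\lambda_{L(r)}\,r\sqrt{2\log(1/r)}.
\]
The modulus of continuity of $F$ in the supremum norm is
$O(r\log^3(1/r))$.
\end{proposition}

\begin{proof}
Put $n=n_L$, and regard $F_L$ as a function of
$y=(x_1,\dots,x_n,z_{n+1})$ in the convex set
$\R^n\times[0,a_{n+1}]$. We show that its Lipschitz constant is at
most $(1+o(1))\lambda_L\sqrt{V_L}$.

First consider $\chi_\ell$, for $3\le\ell\le L$. The second factor in
\eqref{eq:cutoff} is $(\ell^2A_\ell)^{-1}$-Lipschitz. Take two points
$y,y'$. If some $\xi_k$ with $k\le n_{\ell-2}$ is at a fold somewhere
on the segment joining them, that factor vanishes there, and so
$\chi_\ell(y)+\chi_\ell(y')\le|y-y'|/(\ell^2A_\ell)$. Otherwise these
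signs $s_k$ are constant on the segment. With the signs fixed, the
first factor is a function of $x_1,\dots,x_{n_{\ell-2}}$ which is
$4N_\ell$-Lipschitz in each variable. Hence $\chi_\ell$ is Lipschitz,
with constant at most $(\ell^2A_\ell)^{-1}+4n_\ell^2$.

So $F_L$ is Lipschitz, and it suffices to bound its gradient almost
everywhere. We have
\[
\nabla F_L=\sum_{\ell\le L}\lambda_\ell\chi_\ell S_\ell+\mathcal R,
\qquad S_\ell:=\sum_{k\in J_\ell}c_k\bar x_k\nabla z_{k+1}.
\]
The remainder $\mathcal R$ collects the derivatives of $\chi_\ell$ and
$\bar x_k$, and
\[
|\mathcal R|\le\sum_{\ell\ge1}\Lambda_\ell N_\ell A_\ell
\left(\frac2{\ell^2A_\ell}+8n_\ell^2+1\right)<\infty.
\]

Away from the folds, which form a null set,
$\nabla z_k=s_k(\gamma_k\nabla z_{k+1}+\eta_k\nabla x_k)$. The unit
vector $\nabla x_k$ is orthogonal to $\nabla z_j$ for $j>k$. By
induction, $|\nabla z_k|=1$ and
$\nabla z_{j+1}\cdot\nabla z_{k+1}=g_{jk}$. In particular
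$|S_\ell|^2=q_\ell$.

Let $\ell^*\le L$ be the last index with $\chi_{\ell^*}\ne0$. The first
factor in \eqref{eq:cutoff} bounds $\sum_{i\le\ell^*-2}q_i$, so
\[
\sum_{\ell\le L}\chi_\ell^2|S_\ell|^2\le\sum_{\ell\le\ell^*}q_\ell
\le V_L+L+1+8N_L^2.
\]
For the cross terms, $|g_{jk}|\le\gamma_n^{k-j}$ when $j\le k\le n$,
and $1-\gamma_n\ge1/(2\Lambda_L^2)$. Thus
\[
\sum_{i<\ell\le L}|S_i\cdot S_\ell|
\le\sum_{i<L}\ \sum_{j\le n_i<k}4\gamma_n^{k-j}
\le\frac{4L}{(1-\gamma_n)^2}\le16L\Lambda_L^4.
\]
As $V_L\sim L\Lambda_L^5$, these bounds give
$|\nabla F_L|\le(1+o(1))\lambda_L\sqrt{V_L}$.

A shift with $\|h\|_{\CM}\le r$ moves the sequence $(x_k)$ by at most
$r$ in Euclidean norm, and so moves $y$ by at most $r$. By
\eqref{eq:remainder} and $A_L\le r$,
\[
\omega_F(r)\le r\big((1+o(1))\lambda_L\sqrt{V_L}+C\big).
\]
Since $V_L\sim2\log(1/r)$ by \eqref{eq:scales}, the first claim
follows.

A shift with $\|h\|_\infty\le r$ moves $x_k$ by at most $Ckr$, and
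$z_{n+1}$ by at most $A_{L+1}\le r$. It therefore moves $y$ by at most
$Cn^{3/2}r$, and $F$ by at most $CL^2\Lambda_L^{14}r$. As
$L\le C\log(1/r)$, the second claim follows.
\end{proof}

\subsection{The optimal drift}

We shall use two facts about a standard normal variable $x$ and a
Borel function $h$ of period $d\le4$. With a bar denoting the average
over a period,
\begin{equation}
\E|h(x)|\le3\,\overline{|h|},\qquad
|\E h(x)-\bar h|+|\E[xh(x)]|\le Cd^2\|h\|_\infty.
\label{eq:periodic}
\end{equation}
The first holds because the periodised normal density is at most
$1/d+(2\pi)^{-1/2}$. For the second, Fourier expansion bounds the left
side by
$\|h\|_\infty\sum_{j\ne0}(1+2\pi|j|/d)\e^{-2\pi^2j^2/d^2}$.

\begin{lemma}
\label{lem:cutoff}
The probabilities $\PP(\chi_\ell\ne1)$ are negligible.
\end{lemma}

\begin{proof}
For $j<k$, the variable $\bar x_kg_{jk}$ depends only on
$(x_i)_{i>j}$, and $\bar x_j$ is centred. Hence
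$\E[q_i\,|\,x_k,\,k>n_i]\le\sum_{k\in J_i}c_k^2$. Apply the
Azuma--Hoeffding inequality to $q_{\ell-2},\dots,q_1$, in this order.
It shows that the first factor in \eqref{eq:cutoff} differs from one
with probability at most $\exp(-\ell/(128N_\ell^4))$.

For $k\le n_{\ell-2}$ we have $a_k\ge A_{\ell-1}$. Condition on
$z_{k+1}$ and use the first bound in \eqref{eq:periodic}. A union
bound then shows that the second factor differs from one with
probability at most $6n_\ell\ell^2A_\ell/A_{\ell-1}$. Both bounds are
negligible.
\end{proof}

Fix $\alpha>0$, on which constants may now depend. Since $F$ depends
only on $W^1$, \eqref{eq:colehopf} holds. So $\ud\Q/\ud\PP$ is bounded,
and only the first component $u^1$ of the feedback is non-zero. For
$k\in J_\ell$, put $\beta_k:=\alpha\lambda_\ell c_k\le2\alpha$.

\begin{proposition}
\label{prop:drift}
Define the $\F_{t_k}$-measurable variable $e_k$ by
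\begin{equation}
\delta_k^{-1/2}\int_{t_{k+1}}^{t_k}u^1_t\ud t=\beta_kz_{k+1}+a_ke_k.
\label{eq:drift}
\end{equation}
Then $\E^\Q[e_k^2]$ is negligible.
\end{proposition}

\begin{proof}
It suffices to work under $\PP$. For random variables depending on
$k\ge3$, write $\xi\approx\xi'$ if $\|\xi-\xi'\|_{L^2(\PP)}/a_k$ is
negligible. An error bounded by $Ck^2a_k^2$ is of this kind.

Let $\ell(j)$ be the index of the block containing $j$. Write
$\alpha F=F'+F''$, where
\[
F':=\sum_{j\le k-2}\chi_{\ell(j)}\beta_j\bar x_jz_{j+1},\qquad
F'':=\sum_{j\ge k-1}\chi_{\ell(j)}\beta_j\bar x_jz_{j+1}.
\]
Both are bounded uniformly in $k$. Treating the block of $k-1$ and the
next block directly, and the others by \eqref{eq:tail}, we get
$|F''|\le C\Lambda_{\ell(k-1)+1}^8a_k\le Cka_k$. By Lemma
\ref{lem:cutoff}, $\|x_j-\chi_{\ell(j)}\bar x_j\|_{L^2}$ is negligible
in $j$. Since $z_{j+1}\le a_k$ for $j\ge k-1$, it follows that
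\begin{equation}
\e^{\alpha F}\approx\e^{F'}(1+F'')\approx
\e^{F'}\Big(1+\sum_{j\ge k-1}\beta_jx_jz_{j+1}\Big).
\label{eq:linearise}
\end{equation}

The cut-off $\chi_{\ell(j)}$ involves only $x_i$ and $\xi_i$ with
$i<j$. So $F'$ is a function of $x_1,\dots,x_{k-2}$ and $z_{k-1}$, and
\[
\E[\e^{F'}|\F_{t_{k-1}}]=h(z_{k-1})
\]
for a Borel function $h$ with $1/C\le h\le C$. Given $\F_{t_k}$,
$h(z_{k-1})$ is a periodic function of $x_{k-1}$, with period
$2a_{k-1}/\eta_{k-1}\le Cka_k$. Its average over a period is
$\bar h=\int_0^1h(a_{k-1}s)\ud s$, which is not random. By
\eqref{eq:periodic},
\[
\big|\E[h(z_{k-1})|\F_{t_k}]-\bar h\big|
+\big|\E[x_{k-1}h(z_{k-1})|\F_{t_k}]\big|\le Ck^2a_k^2.
\]
Put $M_t:=\E[\e^{\alpha F}|\F_t]$. Conditioning \eqref{eq:linearise}
on $\F_{t_{k-1}}$ and then on $\F_{t_k}$ gives
\begin{equation}
M_{t_k}\approx\bar h\Big(1+\sum_{j\ge k}\beta_jx_jz_{j+1}\Big).
\label{eq:Mtk}
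\end{equation}
The uniform bound on $F''$ likewise gives
$|M_{t_k}-\bar h|\le Cka_k$, and therefore $|M_t-\bar h|\le Cka_k$ for
all $t\le t_k$.

On $(t_{k+1},t_k]$, the integrands in the martingale representations
of the two sides of \eqref{eq:Mtk} are $M_tu^1_t$ and
$\bar h\beta_kz_{k+1}\delta_k^{-1/2}$. By the It\^o isometry,
\[
a_k^{-2}\,\E\int_{t_{k+1}}^{t_k}
\big|M_tu^1_t-\bar h\beta_kz_{k+1}\delta_k^{-1/2}\big|^2\ud t
\]
is negligible. This remains true with $M_t$ in place of $\bar h$, by
the bound on $|M_t-\bar h|$. Divide by $M_t\ge1/C$ and apply the
Cauchy--Schwarz inequality.
\end{proof}

\subsection{Absence of a strong solution}

\begin{proposition}
\label{prop:nostrong}
If $\alpha\lambda_\ell\ge1$ for all large $\ell$, the feedback
equation of the payoff \eqref{eq:payoff} has no strong solution.
\end{proposition}

\begin{proof}
Let $X$ be a solution driven by $B$. Put $b_k:=x_k(B)$ and
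$\zeta_k:=z_k(X)/a_k\in[0,1]$, and write $e_k$ for $e_k(X)$ and
$\Theta$ for $\Theta_1$. By \eqref{eq:recursion} and \eqref{eq:drift},
\begin{equation}
\zeta_k=\Theta(\mu_k\zeta_{k+1}+U_k+\eta_ke_k),\qquad
U_k:=\eta_kb_k/a_k,
\label{eq:tent}
\end{equation}
where $\mu_k:=\gamma_k^2+\alpha\lambda_\ell\eta_k^2/\gamma_k^2$ for
$k\in J_\ell$. We have $\mu_k\to1$. For large $k$ we also have
$\mu_k\ge1+\eta_k^4$ and $\eta_k\ge1/(C\log k)$. So there is
$k_0\ge3$ such that
\begin{equation}
\mu_k\le3/2,\qquad(k+1)\mu_k^{-1/2}\le k-2,\qquad k\ge k_0.
\label{eq:slope}
\end{equation}

Suppose that $X$ is strong, so that $X=\Psi(B)$ for an adapted map
$\Psi$. For $n>k_0$, let $B'$ be an independent Brownian motion up to
time $t_n$, continued with the increments of $B$. Then $X':=\Psi(B')$
is a solution driven by $B'$, and we mark its variables with primes.
Let $(\mathcal H_t)$ be the filtration of $(B,B')$. For $k<n$ we have
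$U_k'=U_k$, and this variable is independent of
$\mathcal H_{t_{k+1}}$.

Put $d_k:=|\zeta_k-\zeta'_k|$. Let $\mathcal B_n$ be the
$\sigma$-field generated by the increments of $B$ after $t_n$. These
$\sigma$-fields increase to that of $B$. So, for fixed $k$,
martingale convergence gives
\begin{equation}
\bE[d_k^2]=2\,\bE\big[\mathrm{var}(\zeta_k|\mathcal B_n)\big]\to0
\qquad\text{as }n\to\infty.
\label{eq:sync}
\end{equation}
We shall contradict this.

For $k_0\le k<n$, let
\[
\widehat d_k:=|\Theta(\mu_k\zeta_{k+1}+U_k)
-\Theta(\mu_k\zeta'_{k+1}+U_k)|.
\]
By \eqref{eq:tent}, $d_k\ge\widehat d_k-|e_k|-|e'_k|$. The identity
$|\Theta(s)-\Theta(s')|=\min(\Theta(s-s'),\Theta(s+s'))$ is immediate
for $s,s'\in[0,1]$, and holds in general by symmetry and periodicity.
As $\mu_kd_{k+1}\le3/2$, it gives
\[
\widehat d_k\ge\min\Big(\mu_kd_{k+1},\ \tfrac12,\
\Theta\big(\mu_k(\zeta_{k+1}+\zeta'_{k+1})+2U_k\big)\Big).
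\]
The function $\Theta^{-1/2}$ has average $2$. By \eqref{eq:periodic},
\begin{equation}
\bE\big[\widehat d_k^{\,-1/2}\big|\mathcal H_{t_{k+1}}\big]
\le\mu_k^{-1/2}d_{k+1}^{-1/2}+8.
\label{eq:lyapunov}
\end{equation}

The variables $\zeta_n,\zeta'_n$ are independent. By
\eqref{eq:periodic}, their densities are at most
$3\|\ud\Q/\ud\PP\|_\infty$. So $\bE[d_n^{-1/2}]\le K$, for a constant
$K\ge8$ which depends on neither $n$ nor $k_0$. Let $E_n$ be the whole
space, and for $k_0\le k<n$ put
\[
E_k:=E_{k+1}\cap\{\widehat d_k\ge k^{-6}\}
\cap\{|e_k|+|e'_k|\le k^{-7}\}\in\mathcal H_{t_k}.
\]
On $E_k$ we have $d_k\ge(1-1/k)\widehat d_k$.

We claim that $\bE[d_k^{-1/2};E_k]\le Kk$ for $k_0\le k\le n$. This
holds for $k=n$. If it holds for $k+1$, then \eqref{eq:lyapunov} and
\eqref{eq:slope} give
\begin{equation}
\bE\big[\widehat d_k^{\,-1/2};E_{k+1}\big]\le K(k-2)+8\le K(k-1).
\label{eq:induct}
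\end{equation}
Hence $\bE[d_k^{-1/2};E_k]\le K\sqrt{k(k-1)}\le Kk$, which proves the
claim. By \eqref{eq:induct} and Markov's inequality,
\[
\bP(E_{k+1}\setminus E_k)\le Kk^{-2}+4k^{14}\,\E^\Q[e_k^2].
\]
The right side does not depend on $n$, and is summable by Proposition
\ref{prop:drift}. So we may fix $k_0$ so large that
$\bP(E_{k_0})\ge1/2$ for every $n>k_0$. On $E_{k_0}$ we have
$d_{k_0}\ge k_0^{-6}/2$, which contradicts \eqref{eq:sync}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:nonexist}]
For (a), take $\lambda_\ell=1$. By Proposition \ref{prop:modulus}, the
ratio in \eqref{eq:kappa} has upper limit at most one. So Theorem
\ref{thm:exist} gives an optimal control for $\alpha<1$. For
$\alpha\ge1$ there is none, by Proposition \ref{prop:nostrong} and
Lemma \ref{lem:verify}(ii). Theorem \ref{thm:exist} with $\alpha=1$
then forces $\kappa(F)\ge1$, so the ratio tends to one.

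For (b), let $\lambda_\ell\uparrow\infty$ so slowly that
$\lambda_{L(r)}\le\vartheta(r)/2$ for small $r$. Proposition
\ref{prop:modulus} gives the modulus, and Proposition
\ref{prop:nostrong} applies for every $\alpha>0$.
\end{proof}

\section{Applications}
\label{sec:appl}

We return to the valuation problem, and then give two uses of Theorem
\ref{thm:bv} in which the density is discontinuous.

\begin{example}[A critical risk aversion in a basis risk model]
Consider $d<m$ stocks with constant appreciation rates and a constant
$d\times m$ volatility matrix $\sigma$ of full rank. This is a special
case of \cite[Section 5]{mon13}. The minimal entropy martingale
measure is then the minimal martingale measure. Let it play the role
of $\PP$, with Brownian motion $W$, and let $\Pi$ be the projection
onto $\ker\sigma$.

By \cite[Lemma 4.8]{mon13}, the indifference price of a bounded claim
$F$ is the supremum of $\E^{\Q'}[F]-I(\Q'|\PP)/\alpha$ over equivalent
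martingale measures $\Q'$ of finite entropy. Under such a measure, $W$
has a finite-energy drift with values in $\ker\sigma$. The calculation
leading to \eqref{eq:gap} shows that the price is $Y_0/\alpha$, and
that it is attained by the measure $\Q$ of case (B).

If $\alpha\kappa(F)<1$, Theorem \ref{thm:exist} shows that the
$\Q$-Brownian motion $W-\int_0^\cdot u_s\ud s$ generates the market
filtration. The passage to a fixed Brownian motion, made in the proof
of \cite[Theorem 5.1]{mon13}, then preserves both the value and the
optimiser. This covers every risk aversion if $F$ is a bounded
Lipschitz functional of $W$.

For the claim in Theorem \ref{thm:nonexist}(a), that Brownian motion
generates the market filtration if and only if $\alpha<1$. The price
is $\alpha^{-1}\log\E[\e^{\alpha F}]$, which is real analytic in
$\alpha$. So the transition leaves no singularity in the price.
\end{example}

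\begin{example}[Barrier payoffs]
Let $\Pi=\Id$ and $\Psi=\max_{t\le T}(W^1_t+\nu t)$, for a constant
$\nu$. Then $\|D\Psi\|_H\le\sqrt T$ and $\Psi$ has a bounded density.
The approximations $[n(\Psi-b)]_0^1$ therefore show that
$A=\{\Psi>b\}$ has finite perimeter. Let $F=F_0\mathbf 1_A$, with
$F_0\in\mathbb D^{1,2}$ bounded. By the product rule,
$\e^{\alpha F}=1+(\e^{\alpha F_0}-1)\mathbf 1_A$ has bounded
variation. So \eqref{eq:problem} has a unique optimal control for
every $\varepsilon$. The same holds with $A$ replaced by its
complement.
\end{example}

\begin{example}[Conditioned Brownian motion]
Let $A\subset\Omega$ have finite perimeter and positive measure.
Theorem \ref{thm:bv} applies to $f=\mathbf 1_A/\PP(A)$. Thus Brownian
motion conditioned on $A$ is adapted to the martingale part of its own
semimartingale decomposition.

The preprint version of \cite{ust14} asserts, in connection with its
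Theorem 12, that there is no strong solution when $A$ is convex along
$\CM$ and $0<\PP(A)<1$. That assertion cannot hold as stated. For
$A=\{W^1_T>0\}$ the drift is Markovian, and Lipschitz in space on
every interval $[0,T']$ with $T'<T$, so the solution is strong by the
classical theory.
\end{example}

\section{Conclusions}

For bounded payoffs, a Cameron--Martin modulus of continuity below
$\alpha^{-1}r\sqrt{2\log(1/r)}$ by a fixed factor guarantees an
optimal drift perturbation. A modulus asymptotic to that function does
not. For unconstrained controls, bounded variation and finite entropy
of the optimal density also suffice. We have treated only constraints
given by a fixed subspace. With a random volatility matrix, the
projection becomes a path functional which enters the feedback
directly, and the regularity it must have remains to be determined.

\end{document}
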